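# The Memory Needed to Reach an ε-Nash Equilibrium When the Number of Players Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a completely uncoupled dynamic each player sees only his own actions and payoffs. Babichenko showed that such players, given only a bound $n$ on their number, can make their mixed actions converge almost surely to an ε-Nash equilibrium in games with separated payoffs. His players store their entire payoff tables. We ask how much memory is necessary. Let payoffs lie in $[0,1]$, fix a bound $T$ on the number of actions, fix $0<\varepsilon<1-1/T$, and let $n$ be large. We prove the following.

1. If any two payoffs of a player differ by more than $\delta$, where $\delta\le T^{-3n}$, then $\Theta(n+\log\log(1/\delta))$ bits are necessary and sufficient. For $\varepsilon<1/7$ the lower bound holds even if the number of players is known to be $n-1$ or $n$.

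2. Suppose that players also have cells, each holding one observed payoff exactly. For games in which no player has two equal payoffs, $O(\log n)$ cells and bits suffice, and $(1-o(1))\log n/\log\log n$ in total are necessary.

Both lower bounds allow failure on a set of games of measure zero.

## 1 Introduction

A dynamic is uncoupled if no player uses the payoff functions of the others. Hart and Mas-Colell [11] showed that uncoupled players with finite memory can converge almost surely to an ε-Nash equilibrium. For pure equilibria, the required number of states was studied by Babichenko [2], and the required recall by Jaggard, Lutz, Schapira and Wright [13]. In these papers the players observe each other's actions.

Completely uncoupled players do not. Regret testing (Foster and Young [5]) and trial and error learning (Young [18]) keep such players at or near equilibrium most of the time, in suitable classes of games. Germano and Lugosi [7] obtain almost sure convergence in generic games, with unbounded memory.

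Our starting point is Babichenko [3], where the players do not know how many they are. Two identical players may act in unison for a long time and pass for one. Babichenko shows that this rules out convergence to pure equilibria with finite memory. For ε-equilibria he overcomes it (Theorem 11 there). Each player stores the payoff table he has discovered, keeps trembling, and resumes the search on seeing a payoff outside the table. With at most $n$ players and $T$ actions this takes $T^n$ stored payoffs, or about $T^n\log(1/\delta)$ bits at precision $\delta$. We know of no smaller bound for this task, and of no quantitative lower bound. This leaves three questions.

1. How many bits are needed?
2. How much of the cost comes from not knowing the number of players?
3. If payoffs can be stored exactly, how many must be stored?

For fixed $T$ and $\varepsilon<1-1/T$, large $n$, and $\delta\le T^{-3n}$, we give these answers.

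1. The number of bits needed is $\Theta(n+\log\log(1/\delta))$, the order of the logarithm of the bound in [3] (Theorems 1 and 2).
2. If the number of players is known, $O(\log n+\log\log(1/\delta))$ bits suffice (Theorem 4). For $\varepsilon<1/7$, doubt about a single player already forces the full lower bound.
3. With $O(\log n)$ additional bits, $O(\log n)$ stored payoffs suffice. This is optimal up to a factor $O(\log\log n)$, which we leave open (Theorems 5 and 6).

The proofs borrow several ideas. Copies acting in unison come from [3] and, in distributed computing, from Angluin [1]. Random names and signalling through payoffs are also from [3]. Our lower bounds use the counting argument for approximate membership testers [4], Yao's reduction to comparisons by Ramsey's theorem [17], and a shortening of runs in the manner of Rackoff [15] (see [9] for related results on linear orders). Our constructions use hashing modulo primes [6], a tape shared among named agents [10], a known count as a certificate that a list is complete [12, 16], and Lipton's repeated squaring of counters [14].

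Section 2 gives the model. Section 3 states the results for finite automata, and Section 4 those for automata that store payoffs. The theorems are proved in Section 5.

## 2 The Model

### 2.1 The Game

Fix $T\ge2$ and $0<\varepsilon<1-1/T$. All constants, including those in $O(\cdot)$, may depend on $T$ and $\varepsilon$ only. Logarithms are binary.

A game has $P\ge2$ players. Player $i$ has actions $A^i=\{0,\dots,m^i-1\}$, where $2\le m^i\le T$, and a payoff function $u^i:A\to[0,1]$, where $A=\prod_iA^i$. The *regret* of a mixed profile is the largest gain from a unilateral deviation. An ε-Nash equilibrium is a profile with regret at most $\varepsilon$. Uniform play has regret at most $1-1/T$, so larger values of $\varepsilon$ require no memory.

Let $D_n$ be the class of games with $P\le n$ in which every $u^i$ is injective. A game is *δ-separated* if $|u^i(a)-u^i(a')|>\delta$ for all $i$ and $a\ne a'$. Let $D_{n,\delta}$ consist of the δ-separated games in $D_n$.

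### 2.2 The Dynamic Setup

The game is repeated. After each period player $i$ makes the *observation* $(a^i,u^i(a))$.

An *automaton with $b$ bits and $R$ cells* has at most $2^b$ control states and $R$ cells, each blank or holding a payoff. The control state and the cell contents form its *configuration*. It starts in a fixed control state with blank cells. Its mixed action is a Borel function of its configuration.

After each observation the automaton draws an *instruction*, with probabilities that are Borel functions of the configuration and the observation. An instruction names the next control state. It also says, for each cell, whether the cell becomes blank, receives the current payoff, or receives the old content of a specified cell. All draws are private and independent. For $R=0$ this is a randomized finite automaton.

### 2.3 Strategy Mappings

A *strategy mapping* assigns an automaton to each action set. It may depend on $n,\delta,T,\varepsilon$. In a given game, the joint configurations form a finite Markov chain.

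The mapping *solves* the game if the profile of mixed actions prescribed by the configurations converges almost surely to a possibly random ε-Nash equilibrium. All our results concern this notion of convergence. We make no claim about its speed.

### 2.4 Genericity

"Almost every game" refers to Lebesgue measure on $[0,1]^{P|A|}$, separately for each $A$.

## 3 Finite Automata

We begin with the negative result.

**Theorem 1.** *There are constants $k\ge2$, $C$ and $n_0$, with $k=2$ if $\varepsilon<1/7$, such that the following holds for $n\ge n_0$ and $0<\delta\le T^{-3n}$. If a mapping with $b$ bits and no cells solves almost every game in $D_{n,\delta}$ that has $n$ or $n-k+1$ players, then*
$$b\ge n+\log\log(1/\delta)-C.$$

This order of magnitude can be attained.

**Theorem 2.** *For $n\ge2$ and $0<\delta\le1/4$, some mapping with $O(n+\log\log(1/\delta))$ bits and no cells solves every game in $D_{n,\delta}$.*

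In Theorem 2 a player remembers the size of his table instead of the table. The difficulty is that players then discover an error at different times. One who has not yet discovered it is still mixing, and may by chance imitate any message. The others could then stop forever at a wrong profile. Our players therefore settle only after seeing a history which, if their count is not too low, must have alerted everyone.

**Corollary 3.** *(i) For $n\ge n_0$, no mapping without cells solves almost every game in $D_n$.*

*(ii) As $\delta\to0$, the number of bits needed to solve all δ-separated games without cells, with no bound given on the number of players, is $\Theta(\log(1/\delta))$.*

**Proof.** For (i), let $\delta\to0$ in Theorem 1. For (ii), a δ-separated game has $2^P\le|A|\le1+1/\delta$, so Theorem 2 gives the upper bound. Theorem 1 with $n=\lfloor\log(1/\delta)/(3\log T)\rfloor$ gives the lower bound. ∎

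By (i), the small exceptional set in Corollary 12 of [3] cannot be made null for finite automata.

The term $n$ in Theorem 1 is due to the unknown number of players.

**Theorem 4.** *Let $0<\delta\le1/4$. The games in $D_{n,\delta}$ with exactly $n$ players can all be solved with $O(\log n+\log\log(1/\delta))$ bits and no cells. The games in $D_n$ with exactly $n$ players can all be solved with $O(\log n)$ bits and one cell.*

For example, take $\varepsilon<1/7$ and $\delta=T^{-3n}$. Polynomially many states suffice for $n$ players, and also for $n-1$ players. An automaton that serves for both needs $\Omega(n2^n)$ states.

## 4 Automata That Store Payoffs

A bounded number of cells does not remove the need for $\Omega(n)$ bits.

**Theorem 5.** *Let $k$ be as in Theorem 1. There is a constant $C$ such that the following holds for all large $n$. If a mapping with $b$ bits and $R$ cells solves almost every game in $D_n$ that has $n$ or $n-k+1$ players, then*
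$$(b+1)(R+2)^{R+C}\ge n.$$

Logarithmically many cells do remove it. A player can use the order of his own payoffs as a counter, and each further group of $O(1)$ cells squares its range.

**Theorem 6.** *For $n\ge2$, some mapping with $O(\log n)$ bits and $O(\log n)$ cells solves every game in $D_n$.*

The two theorems together give the following.

**Corollary 7.** *The least value of $b+R$ with which every game, or almost every game, in $D_n$ can be solved lies between $(1-o(1))\log n/\log\log n$ and $O(\log n)$.*

## 5 Proofs

### Proof of Theorem 1

The construction up to the end of Lemma 8 allows cells, since it will also be used for Theorem 5.

**Constants.** Choose $\gamma\in(0,1/3)$, then $k\ge2$, then $\theta\in(0,1/4)$, so that
$$1-3\gamma>\varepsilon+4\theta,\qquad \bigl(1-(1-\gamma)^{k-1}\bigr)(1-1/T)>\varepsilon+4\theta. \tag{1}$$
If $\varepsilon<1/7$, take $\gamma=2/7$ and $k=2$.

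Put $I_0=(0,\theta)$ and $I_1=(1-\theta,1)$. A game $u$ *follows* a game $h$ with payoffs in $\{0,1\}$ if $u^i(a)\in I_{h^i(a)}$ for all $i,a$. Regrets in the two games then differ by at most $2\theta$.

**The base game.** Let $P=n-k+1$, give every player $T$ actions, and set
$$h^1=\mathbf 1\{a^1=a^2\},\qquad h^2=1-h^1,\qquad h^3=\Bigl\lfloor\frac{a^4+\dots+a^{T+3}}{T}\Bigr\rfloor\bmod 2,$$
and $h^i=0$ for $i\ge4$. The *type* of a profile $a$ for player $i$ is $(a^i,h^i(a))$. Call a nonempty box $B=\prod_iB^i\subseteq A$ *wide* if $|B^i|\ge2$ for all $i\ge4$. Put $W=2^{P-T-3}$. A wide box has two properties.

- **(W1)** Every type that occurs in it for a player occurs at least $W$ times. Indeed, a type depends on at most $T$ of the coordinates $4,\dots,P$.
- **(W2)** For each $s\in B^3$, both types $(s,0)$ and $(s,1)$ occur for player 3. To see this, raise coordinates $4,\dots,T+3$ one at a time from their least to their greatest values in $B$. Their sum grows by at least $T$, in steps smaller than $T$, so $h^3$ changes.

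**Harmless observations.** Partition the simplex of mixed actions into finitely many Borel sets of total variation diameter at most $\theta/n$. The *label* of a mixed action consists of its support and its part in this partition. A configuration has the label of its mixed action.

Suppose that $u\in D_n$ follows $h$ and is solved. Choose a joint configuration $q$ in a reachable recurrent class of the chain. Since the mixed actions converge, they equal one fixed ε-Nash equilibrium $x$ throughout this class. Put
$$B=\prod_i\operatorname{supp}x^i,\qquad O^i=\{(a^i,u^i(a)):a\in B\}.$$

A set of observations is *harmless* for $i$ if no finite sequence of them can take $q^i$ to a configuration with a different label. The set $O^i$ is harmless, because the class is closed and every profile in $B$ has positive probability everywhere in it.

A *stock* consists of $T^n$ *spare* numbers in $I_e$ for each player and each type $(s,e)$. All spare numbers and payoffs of a player must be distinct. If $B$ is not wide, we call every stock harmless. If $B$ is wide, the stock is harmless when each $O^i$ stays harmless after we add all $(s,v)$ such that $v$ is a spare number of a type $(s,e)$ occurring in $B$ for $i$.

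Finally, let $\hat u$ be an $n$-player game following some $\hat h$. A *trap* in $\hat u$ is a reachable joint configuration from which the labels are forever those of a profile $\hat x$ whose regret in $\hat h$ exceeds $\varepsilon+4\theta$.

A game with a trap is not solved. Once the trap is entered, any limit profile is within $\theta/n$ of $\hat x$ for each player. This changes the regret by at most $2\theta$, and passing from $\hat h$ to $\hat u$ changes it by at most another $2\theta$.

**Lemma 8.** *Given a harmless stock, one can replace some player by $k$ copies and obtain an $n$-player game with a trap. Each player's payoffs in it are distinct numbers taken from his payoffs in $u$ and his spare numbers, a copy using those of the original.*

**Proof.** Call a profile *diagonal* if the copies agree, and identify it with a profile of $u$. On diagonal profiles use $u$ and $h$. On the others we specify $\hat h$ below, and give each player an unused spare number of the resulting type. Let $\hat x$ be $x$, with every copy using the mixed action of the original.

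*Case 1: $B$ is not wide.* Some $j\ge4$ plays a pure action in $x$. Copy him, and let all entries of $\hat h$ off the diagonal be 1. At $\hat x$ a copy gains 1 in $\hat h$ by deviating. The support of $\hat x$ is diagonal, so it yields only observations in the sets $O^i$.

*Case 2: $B$ is wide.* Suppose that players 1 and 2 each have an action of probability above $1-\gamma$. The loser at this pair of actions earns less than $2\gamma$ in $h$ and can obtain more than $1-\gamma$. By (1), this is impossible at an ε-Nash equilibrium of $u$.

So some $j\in\{1,2\}$ has all probabilities at most $1-\gamma$. Copy him. His copies disagree with probability $\omega\ge1-(1-\gamma)^{k-1}$.

Choose $s^*$ with $x^3(s^*)\le1/T$, and off the diagonal put $\hat h^3=\mathbf 1\{a^3=s^*\}$. For every other player, evaluate $h$ using the action of one copy: his own if he is a copy, and otherwise the first copy's. Since $h^3$ does not depend on $a^3$, switching to $s^*$ gains player 3
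$$\omega\,(1-x^3(s^*))>\varepsilon+4\theta$$
in $\hat h$. Every type arising in the support of $\hat x$ already occurs in $B$; for player 3 this is (W2). So this support yields only observations in the enlarged harmless sets.

In both cases, take a path of the original chain to $q$. With positive probability the new game follows this path, with all copies making the draws that $j$ made. From then on, by induction, play stays in the support of $\hat x$, observations stay in the harmless sets, and labels do not change. ∎

**Finding a harmless stock.** Now let $R=0$, and suppose that $2^b\le(W/4)\log(1/\delta)$.

The *colour* of a number $v$ records, for each state and action, which transitions have positive probability on payoff $v$. There are finitely many colours. Call $v$ *regular* if each of its neighbourhoods meets its colour class in positive measure. Almost every $v$ is regular.

For a set $Z$ of states and an action $s$, let $F(Z,s)$ be the set of $v$ such that the observation $(s,v)$ takes every state of $Z$ into $Z$ with probability one. Call $(Z,s,e)$ *thin* if $F(Z,s)\cap I_e$ has measure at most $\theta\sqrt\delta$.

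Draw the payoffs $u^i(a)$ independently and uniformly from $I_{h^i(a)}$. Let $E$ be the event that, for some player, wide box and thin triple $(Z,s,e)$, the type $(s,e)$ occurs in the box and all the player's payoffs of that type in the box lie in $F(Z,s)$. By (W1),
$$\Pr(E)\le n\cdot2^{Tn}\cdot2^{2^b}\cdot2T\cdot\delta^{W/2}\le2Tn\,2^{Tn}\,\delta^{W/4}.$$
The probability that $u$ is not δ-separated is at most $nT^{2n}\delta/\theta$. Both bounds tend to zero as $n\to\infty$, uniformly in $\delta\le T^{-3n}$. For large $n$ we can therefore fix a δ-separated $u$ outside $E$ that is solved and has only regular payoffs. Take $q,x,B$ as above.

Let $Z^i$ be the set of states reachable from $q^i$ by observations in $O^i$. The set $\{(s,v):v\in F(Z^i,s)\}$ contains $O^i$. It is harmless, since it never leads out of $Z^i$. If $B$ is wide and $(s,e)$ occurs in $B$ for $i$, then $(Z^i,s,e)$ is not thin, because $E$ fails.

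Choose spare numbers one at a time, from $F(Z^i,s)\cap I_e$ in that case and from $I_e$ otherwise. Take each one regular and more than $\delta$ away from the player's payoffs and earlier spare numbers. This is possible because the excluded measure is at most $2\delta(2T+1)T^n$, which is less than $\theta\sqrt\delta$ for large $n$.

The stock is harmless, so Lemma 8 gives a δ-separated game with a trap and regular payoffs. Move its payoffs independently to sufficiently close numbers of the same colours. This preserves the separation, the game $\hat h$ and all possible transitions, and hence the trap. A set of games of positive measure is thus unsolved, a contradiction.

Therefore $2^b>(W/4)\log(1/\delta)$, which is the claim with $C=k+T+4$. ∎

### Proof of Theorem 2

Lemmas 9 and 10 will also be used for Theorem 6.

**Rounds.** When a cell is available, a *round* is a pair of periods, and it is *loud* if the two payoffs differ.

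Without cells, give a payoff $v$ the *code* $\lfloor v/\delta\rfloor$, written with $L=\lfloor\log(1/\delta)\rfloor+1$ binary digits. In $D_{n,\delta}$, different profiles give a player different codes. A round is now $L$ pairs of periods. It is loud for a player if, for some $l$, his two codes in pair $l$ differ in digit $l$. Checking this takes $O(\log L)$ bits.

A player who takes part in a round plays 0 in the first period of each pair. In the second he plays 1 if he *signals* and 0 otherwise. If all take part, the round is loud for everyone when somebody signals, and for no one otherwise.

**Ballots.** A *size vector* is a vector $p=(p_2,\dots,p_T)$ of nonnegative integers with sum at most $n$. Put $N(p)=\prod_m m^{p_m}$. The true vector $p^*$ counts the players with each number of actions, so $N(p^*)=|A|$.

**Lemma 9.** *There is a procedure, the ballot, that uses $O(\log n)$ bits besides the memory for a round. Player $i$ enters with a size vector $p^i$ and a vote, and draws a fully mixed action $x^i$. If all players take part, then:*

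1. *they reach the same verdict, success or failure, at the same time, if they reach one;*
2. *success implies that all voted yes and, if some $N(p^i)\ge|A|$, that $x$ is an ε-Nash equilibrium;*
3. *if all vote yes and all $p^i=p^*$, the ballot succeeds within $2^{O(n)}$ rounds with positive probability.*

**Proof.** By decreasing $\varepsilon$ we may assume that $1/\varepsilon$ is an integer. Let $K=4nT/\varepsilon$. Each player draws uniformly a name in $\{1,\dots,n\}$ and a mixed action whose entries are positive multiples of $1/K$. Every mixed action is within total variation distance $T/K$ of one on this grid. Rounding a Nash equilibrium therefore gives a grid profile with regret at most $2nT/K=\varepsilon/2$.

*Step 1: checking the names.* For each name $\nu$ and each $m=2,\dots,T$ there is a round in which the players named $\nu$ with at least $m$ actions signal. For each used name, everyone thus learns the largest number $m_\nu$ of actions among its owners. Everyone accumulates the size vector $p$ of these numbers. The ballot fails if the used names are not an initial segment.

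In one more round a player signals if he votes no or if $p^i\ne p$. If this round is loud, the ballot fails. If it is not loud and some $N(p^i)\ge|A|$, then $\prod_\nu m_\nu\ge\prod_i m^i$. Since every $m^i\ge2$, the names are then distinct.

*Step 2: checking the regret.* The players simulate a Turing machine whose tape has one block of $O(\log n)$ squares for each used name. The player named $\nu$ holds block $\nu$, which initially contains his number of actions and his mixed action. Everyone keeps the machine's state and head position. At each step the holder of the scanned square announces its symbol in $O(1)$ rounds, and all carry out the step.

The machine also has a query state. In it, each player spends one round playing the action written in a designated field of his block (0 if the entry is invalid). He writes in the block his payoff rounded to a multiple of $1/K$. An invalid announcement or a move off the tape means failure.

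For each player and each pure deviation, the machine runs through $A$ and computes exactly the gain from that deviation in the rounded game. This involves sums of at most $T^P$ products of $O(P)$ integers with $O(\log n)$ digits. It takes $O(P\log n)$ squares and $2^{O(n)}$ steps, so it fits on the tape when the names are distinct. The machine declares success exactly when all gains are at most $3\varepsilon/4$.

Rounding changes a gain by at most $2/K\le\varepsilon/4$. With distinct names, therefore, success implies regret at most $\varepsilon$, and regret at most $\varepsilon/2$ implies success. This proves 2 and 3. The course of the ballot depends only on the signals heard, which proves 1. ∎

**Epochs.** Play is divided into *epochs*, each a *census* followed by a ballot. The boundaries will be common to all players, and every epoch will end almost surely. A ballot that has no verdict at the end of the epoch fails.

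Each player holds a *claim*, which includes a size vector. He is either *settled* or *unsettled*, and starts unsettled.

- A settled player keeps his claim and plays his fully mixed $x^i$ in every period.
- During a census, an unsettled player plays uniformly, draws a new claim, and tries to *confirm* it.
- During a census, every player tries to *refute* his own claim. A settled player who does so becomes unsettled at the end of the census.
- The unsettled players take part in the ballot. Each votes yes exactly when his claim was confirmed in this census and was not refuted. A player whose verdict is success becomes settled at the end of the epoch.

Certain claims, all with $N(p)\ge|A|$, will be called *tight*. We require the following of the census.

- **(C1)** A tight claim is never refuted.
- **(C2)** If somebody confirms a tight claim in a census, then every current claim that is not tight, and was confirmed in this or an earlier census, is refuted in this census.
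- **(C3)** With positive probability, all claims of settled players that are not tight are refuted. If all players are unsettled, then with positive probability all draw and confirm tight claims with vector $p^*$.

**Lemma 10.** *Under (C1)–(C3), almost surely a fixed ε-Nash equilibrium is played from some time on.*

**Proof.** Consider the first epoch at whose end somebody settles with a tight claim. He confirmed it in that epoch. All players who were settled at the start of the epoch held confirmed claims that were not tight. By (C2) they became unsettled, so everyone took part in the ballot.

By Lemma 9, all settle, all voted yes, and $x$ is an ε-Nash equilibrium. Every claim was confirmed and not refuted, so every claim is tight by (C2). By (C1), nobody becomes unsettled again.

Until this happens, (C3) gives positive probability to an epoch that ends with everyone unsettled whenever some are settled: those who are unsettled by its census vote no. Once all are unsettled, (C3), (C1) and Lemma 9 give positive probability that all settle with tight claims. The chain is finite, so the event considered above occurs almost surely. ∎

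**A census without cells.** A claim is a size vector, drawn uniformly. It is tight if $N(p)\ge|A|$.

Let $Q$ be the $(LT^{2n})$-th prime, so $\log Q=O(n+\log L)$. A player has fewer than $T^{2n}$ differences of distinct codes, each with fewer than $L$ prime factors. Hence the codes of player $i$ are distinct modulo some $\mu_i\le Q$.

List the pairs $(\mu,r)$ with $0\le r<\mu\le Q$ lexicographically. The census has one *pass* for each pair. Each pass consists of $n$ *sweeps*, and each sweep has one period for each pair. A payoff *matches* $(\mu,r)$ if its code is congruent to $r$ modulo $\mu$. Every player computes
$$\alpha=\max_\mu\ \#\{r:\text{some payoff in pass }(\mu,r)\text{ matches }(\mu,r)\},$$
$$\beta=\min_{\text{passes}}\ \max_{\text{sweeps in the pass}}\ \max_\mu\ \#\{r:\text{the payoff in period }(\mu,r)\text{ matches }(\mu,r)\}.$$
His claim is refuted if $\alpha>N(p)$, and confirmed if $\beta\ge N(p)$. This takes a constant number of counters of $O(\log Q)$ bits. The ballot is given the fixed number $2^{O(n)}$ of rounds from Lemma 9, so all boundaries are kept by a clock.

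Always $\alpha\le|A|$, which gives (C1).

Every pass contains at least $\beta$ different profiles. If somebody confirms a tight claim, every pass therefore contains every profile. Then each player $i$ obtains $\alpha=|A|$ at $\mu=\mu_i$. This gives (C2).

All players mix fully during a census, so every sequence of profiles has positive probability. Take one in which, in sweep $i$ of every pass, each $a\in A$ is played in the period $(\mu_i,r)$ that $u^i(a)$ matches. Then $\alpha=\beta=|A|$ for everyone. This gives (C3).

Lemma 10 applies, and the total memory is $O(n+\log L)$ bits. ∎

### Proof of Theorem 4

All players repeat the ballot, voting yes and replacing the test $p^i=p$ by $\sum_mp_m=n$. Step 2 is then reached only with distinct names, so every ballot ends. Each succeeds with the same positive probability, and only at an ε-Nash equilibrium. After a success, player $i$ plays $x^i$ forever. ∎

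### Proof of Theorem 5

We may assume $R\ge1$, since adding an unused cell affects only $C$. Use the construction in the proof of Theorem 1. Inside each $I_e$ choose $T$ disjoint open intervals $I_{s,e}$.

**Reduction to comparisons.** Let $M=(T^n+1)T^n+R+1$. A *system* is a choice of $M$ points, listed increasingly, in each of the $2T$ intervals.

A *situation* is a list of $R$ cell contents and one current payoff. Its *pattern* records which entries are blank, the interval of every other entry, and the order relations and equalities among them. Its *colour* records the label for each control state, and the set of possible instructions for each control state and action. There are finitely many patterns and colours. A system is *homogeneous* if the colour of a situation drawn from it depends only on the pattern.

We use the product Ramsey theorem [8]. Given $r_1,\dots,r_d$, $M$ and a number of colours, there is $M'$ with the following property. If the tuples $(Y_1,\dots,Y_d)$, with $Y_j$ an $r_j$-subset of an $M'$-set $X_j$, are coloured, then there are $M$-subsets of the $X_j$ all of whose tuples have one colour.

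Apply this once for each pattern. For large $M'$, every choice of $M'$ points in each interval contains a homogeneous system. Choosing the points at random and using the union bound shows that homogeneous systems have positive measure in $\mathbb R^{2TM}$. Hence some set $\mathcal H$ of them, of positive measure, shares one map $\kappa$ from patterns to colours.

Give each of the $P$ players a system from $\mathcal H$. To his profiles of type $(s,e)$ assign distinct points of $I_{s,e}$, whose ranks in the system are multiples of $T^n+1$ fixed in advance. The resulting game $u$ follows $h$. It is a coordinate projection of the $P$ systems, and preimages of null sets under such projections are null. So the systems can be chosen to make $u$ solved. Take $q,x,B,O^i$ as before.

**Finding a harmless stock.** Put $G=R+2T$, $\ell_0=1$ and $\ell_{r+1}=2^b(4G^2\ell_r)^R$. Suppose that
$$W>(R+1)(\ell_{G+1}+1). \tag{2}$$

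Fix $i$, and identify a number $v\in I_{s,e}$ with the observation $(s,v)$. The map $\kappa$ defines labels and possible transitions for all numbers in the intervals. Call this the *ideal* automaton. On the player's system it agrees with the actual one.

The numbers held in $q^i$ cut the intervals into at most $G$ open *gaps*. The *weight* of a gap is the number of points of $O^i$ in it. One of the disjoint ranges $(\ell_r,\ell_{r+1}]$, $0\le r\le G$, contains no weight. Fix this $r$, and call a gap *heavy* if its weight exceeds $\ell_{r+1}$. Let $O^+$ be the union of $O^i$ and the heavy gaps.

We claim that $O^+$ is harmless for the ideal automaton. Let $\Gamma$ be the group of maps that are increasing bijections on each heavy gap and the identity elsewhere. It preserves $q^i$, $O^+$, labels and possible transitions.

In a configuration reached from $q^i$ through $O^+$, each cell is blank, or holds one of at most $R+G\ell_r$ fixed numbers, or holds a point of a heavy gap. In the last case the orbit under $\Gamma$ records only the gap and the point's rank among the cell contents there. So these configurations form at most
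$$2^b(1+R+G\ell_r+GR)^R\le\ell_{r+1}$$
orbits.

A shortest path to a different label cannot meet an orbit twice. Otherwise we could cut out the part in between and apply an element of $\Gamma$ to the rest. Such a path therefore uses fewer than $\ell_{r+1}$ observations. Some element of $\Gamma$ moves those lying in heavy gaps onto points of $O^i$. The result is a path of the actual automaton that contradicts the harmlessness of $O^i$. This proves the claim.

If $B$ is wide, (W1) and (2) show that the interval of each type occurring in $B$ contains a heavy gap. This gap contains two points of $O^i$, and so also $T^n$ unused points of the system. Take them as the spare numbers of that type. In all other cases take any $T^n$ unused points of the system in the interval. This stock is harmless.

**Conclusion.** Lemma 8 gives a game in $D_n$ with a trap. Replace the systems of its $n$ players by arbitrary members of $\mathcal H$, keeping all ranks. The trap persists, because labels and possible transitions are given by $\kappa$. Since $\mathcal H^n$ has positive measure, the unsolved games do not form a null set.

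So (2) is false. The recursion gives
$$\log\ell_{G+1}\le(G+1)R^{G}\bigl(b+R\log(4G^2)\bigr).$$
Since $\log W=n-O(1)$ and $G=R+2T$, the theorem follows. ∎

### Proof of Theorem 6

By Lemma 10 it suffices to construct common boundaries and a census satisfying (C1)–(C3).

**Boundaries.** With a cell, a round is loud exactly when its two profiles differ. All players agree on this event, however they play.

A census consists of *frames*, each a *data period* followed by two rounds. If the first round is loud, the current *pass* ends. If both are loud, the census ends too. Passes are numbered from 0, and a pass is *complete* if its data periods contain every profile.

Ballot rounds alternate with *stop rounds*, in which unsettled players play uniformly. The first loud stop round ends the epoch. Everyone mixes fully in frames and stop rounds. Thus epochs end almost surely, and a ballot has positive probability of lasting any required time.

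**Claims.** Let $J=\lceil\log(n+1)\rceil$. For a size vector $p$ put
$$t_j=\prod_m m^{\lfloor p_m/2^{J-j}\rfloor},\qquad 0\le j\le J.$$
Then $t_0=1$, $t_J=N(p)$, and $t_j=c_jt_{j-1}^2$ for integers $1\le c_j\le T!$.

A claim consists of $p$ and $J$ stored payoffs $d_0,\dots,d_{J-1}$. Put $d_J=1$, and let $r_j$ be the number of the player's payoffs that are at most $d_j$. In particular $r_J=|A|$. The claim is tight if $r_j\le t_j$ for all $j$.

An unsettled player draws $p$ uniformly and draws the $d_j$ during pass 0. He fills them with the first data payoff, and then overwrites each independently with probability $1/2$ in each later data period of the pass.

**Listing payoffs.** The following procedures make *requests* for a payoff greater than the content of a given cell, where blank counts as $-\infty$. A request either returns such a payoff or aborts the whole computation. It is answered *exactly* if it returns the least such payoff.

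The procedure $\mathrm{List}_j$ starts with a blank cell $w_j$. In one *step* it replaces $w_j$ by a requested greater payoff, aborts if $w_j>d_j$, and otherwise outputs $w_j$.

$\mathrm{List}_0$ makes one step. For $j\ge1$, $\mathrm{List}_j$ executes $c_j$ times a pair of nested loops, making one step in each inner iteration. Each loop is controlled by a cell $y$, initially blank. Before each iteration it runs $\mathrm{List}_{j-1}$ to completion and replaces $y$ by the first output greater than $y$. If there is none, the loop ends.

At most one call is active at each level, and it needs $O(1)$ cells and bits. Between requests the computation makes only finitely many control moves, comparisons and copies, which one instruction can carry out. We need two facts.

**(F1)** *If $r_l\le t_l$ for all $l<j$, a completed call of $\mathrm{List}_j$ outputs exactly $t_j$ increasing payoffs, all at most $d_j$. In particular $r_j\ge t_j$.*

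This is clear for $j=0$. By induction, each completed call of $\mathrm{List}_{j-1}$ outputs $t_{j-1}\ge r_{j-1}$ different payoffs that are at most $d_{j-1}$, and so outputs all of them. Each loop therefore has $t_{j-1}$ iterations, and there are $c_jt_{j-1}^2=t_j$ steps.

**(F2)** *If $r_l=t_l$ for all $l<j$, $r_j\ge t_j$, and requests are answered exactly, then $\mathrm{List}_j$ completes within $5^jt_j^2$ requests.*

Indeed, no step aborts. For $j\ge1$ the procedure makes $t_j$ steps and $c_j(t_{j-1}+1)^2\le4t_j$ calls of $\mathrm{List}_{j-1}$. By induction the number of requests is at most $t_j+4t_j5^{j-1}t_{j-1}^2\le5^jt_j^2$.

**Refutation.** For $j=0,\dots,J$ in turn, the player runs $\mathrm{List}_j$ and then requests a payoff greater than $w_j$. If the answer is at most $d_j$, the claim is refuted. Each pass after pass 0 answers one request, with the least admissible payoff in its data periods. If there is none, the computation aborts. A complete pass thus answers exactly whenever a greater payoff exists.

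**Confirmation.** This runs in parallel, in separate memory. The player executes $5^{J+1}$ times a pair of nested loops as above, with empty body, each loop advanced by calls of $\mathrm{List}_J$. The $l$-th call uses pass $l$ and must finish within it. In each data period, an admissible payoff answers the pending request with probability $1/2$; otherwise the request waits. The claim is confirmed if the computation finishes during the census.

All of this, including the ballot, uses $O(J)=O(\log n)$ cells and bits.

**Verification.** If a claim is tight, (F1) shows that a completed $\mathrm{List}_j$ ends at the largest payoff that is at most $d_j$. No refutation is possible, which gives (C1).

Put $H=5^{J+1}|A|^2$. We next show:

$(*)$ *If passes $1,\dots,H$ are complete, every claim that has been confirmed and is not tight is refuted.*

Let $j$ be least with $r_j>t_j$. The confirmation contained completed calls at every level, so (F1) gives $r_l=t_l$ for $l<j$. Also $t_l\le t_j<|A|$ for $l\le j$, so the extra request at each of these levels has an answer. By (F2) the refutation passes the levels below $j$ and succeeds at level $j$. It uses at most $\sum_{l\le j}(5^lt_l^2+1)\le H$ requests. This proves $(*)$.

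Suppose that somebody confirms a tight claim. By (F1), $t_J=|A|$, and each of his calls of $\mathrm{List}_J$ saw all $|A|$ payoffs within its pass. He made $5^{J+1}(|A|+1)^2\ge H$ such calls. So passes $1,\dots,H$ are complete, and $(*)$ gives (C2).

Finally, consider a census with $1+5^{J+1}(|A|+1)^2$ passes, in each of which the data periods run $5^J|A|^2$ times through $A$. It has positive probability, and $(*)$ gives the first part of (C3). Given this census, with positive probability every unsettled player draws $p^*$, draws each $d_j$ with $r_j=t_j$, and has all his confirmation requests answered exactly, at least one in each run through $A$ while a call is active. By (F2), each call then finishes within its pass, and he confirms a tight claim. This completes (C3), and Lemma 10 proves the theorem. ∎
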